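# Exact Functional Lower Bounds for Nonconvex Elliptic Optimal Control Problems Whose Hamiltonian Is Convex in the State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global optimal value of distributed control problems for a scalar equation $-\Delta y=F(x,y,u)$ in a bounded Lipschitz domain. The data are Lipschitz, $F$ is nonincreasing in $y$, and the controls take values in a compact set. We consider a guaranteed lower bound of functional type, concave in its free functions, and prove that it is exact whenever an associated Hamiltonian is *convex* in the state. This condition holds for gradient tracking subject to $-\Delta y+c(x,u)y=b(x,u)$, $c\ge0$, without sign or smallness assumptions on the target or the source, although such problems can have nonglobal local minima. Under the same condition, on a fixed polyhedral domain, linear programs of size polynomial in $1/\varepsilon$ and the size of the data yield the optimal value up to $\varepsilon$ and an $\varepsilon$-optimal relaxed control. The results on the optimal value extend to gradient tracking for the obstacle problem if the target satisfies one of two one-sided conditions. An example shows that an arbitrarily small violation of the convexity condition can produce a gap.

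**AMS subject classifications.** 49M29, 49J20, 65N15, 90C26

## 1. Introduction

A posteriori estimates of functional type bound an error by explicit integrals that contain free auxiliary functions. They are valid for every choice of these functions, and a suitable choice makes them exact [23, 26]. Gaevskaya, Hoppe, and Repin [15] carried this idea over to optimal control. For the cost

$$\frac12\|\nabla(y-y^d)\|^2+\frac a2\|u-u^d\|^2 \tag{1.1}$$

and the equation $-\Delta y=u+f$, they constructed an exact majorant and an exact minorant of the optimal value. Their minorant rests on convexity, as do more recent duality-based estimates (see, e.g., [16]).

Convexity is lost when the control enters a coefficient or the state solves a variational inequality. Upper bounds survive, since every admissible control provides one. The difficulty lies with lower bounds. Estimators for stationarity systems, such as those in [14], do not distinguish local from global minima. The tests in [1, 2] certify global optimality under additional conditions on the adjoint state. Lagrangian and McCormick relaxations [5, 21] give valid bounds, but may leave a gap. Control of the obstacle problem is known to reduce to a convex problem for particular data [11, 22].

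A richer family of lower bounds comes from calibrations [3], that is, null Lagrangians depending nonlinearly on the state, or dually from occupation measures. These bounds are exact for the control of ordinary differential equations [29], for scalar variational problems of first order [8, 20, 25], and under convexity assumptions [18]. They were proposed for the control of partial differential equations in [19]; see also [10]. However, gaps occur already for vector-valued variational problems [20]. The convergent scheme of [13] avoids gaps by discretizing first and then raising the order of a moment relaxation. We know of no exactness theorem for the pointwise relaxations that covers nonconvex control of a second order elliptic equation in several variables.

In this paper we prove such a theorem for scalar equations with Lipschitz data and a right-hand side nonincreasing in the state. Its structural hypothesis is that the Hamiltonian be convex in the state (Theorem 3.3). This is the opposite of Arrow's sufficiency condition [6], and it allows nonglobal local minima. The gradient term in (1.1) is particularly suited to this hypothesis. When the state equation is linear in $y$, testing it with $y$ turns that term into a *concave* integrand. Consequently, the exact two-sided estimates of [15] extend to all equations $-\Delta y+c(x,u)y=b(x,u)$ with Lipschitz coefficients, $c\ge0$, and a compact control set.

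The proof gives an algebraic rate. On polyhedral domains this leads to a polynomial time algorithm (Theorem 6.1). Theorem 7.1 treats the obstacle problem under a one-sided condition on the target, and Proposition 8.1 shows that the convexity threshold is sharp.

The form of our minorant comes from the calibration literature. The proof borrows the subharmonicity of star functions from symmetrization theory [4, 7] and an inequality of Fan and Lorentz [12]; both are proved below in the form needed. The new step is an iteration that turns a relaxed solution into an ordered family of states with almost no increase in the mean cost.

## 2. Problem statement and its transformation

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain with boundary $\Gamma$, and let $d(x)=\operatorname{dist}(x,\Gamma)$. We write $\|\cdot\|$ for the $L_2$ norm, $C_\Omega$ for the Friedrichs constant, and $t_\pm=\max(\pm t,0)$. Let $\varrho\in H_0^1(\Omega)$ solve $-\Delta\varrho=1$. By the boundary Hölder estimate [17, Chapter 8], there are $c_\Omega>0$ and $\gamma\in(0,1]$ such that

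$$0<\varrho\le c_\Omega d^\gamma\quad\text{in }\Omega. \tag{2.1}$$

For convex $\Omega$ one may take $\gamma=1$ and $c_\Omega=\frac12\operatorname{diam}\Omega$.

**Problem P.** Let a nonempty compact set $U\subset\mathbb R^m$, a number $\beta\in\{0,1\}$, a target $y^d\in H_0^1(\Omega)$, and functions $F,\ell$ on $\overline\Omega\times\mathbb R\times U$ be given.

$$\text{Minimize}\quad J(u):=\frac\beta2\|\nabla(y-y^d)\|^2+\int_\Omega \ell(x,y,u)\,dx\quad\text{over measurable }u:\Omega\to U, \tag{2.2}$$

$$\text{subject to}\quad-\Delta y=F(x,y,u),\qquad y\in H_0^1(\Omega)\cap L_\infty(\Omega). \tag{2.3}$$

Throughout, we assume that $F$ and $\ell$ are Lipschitz on bounded sets, that $\Delta y^d$ is Lipschitz on $\overline\Omega$, and that $s\mapsto F(x,s,u)$ is nonincreasing. The infimum of $J$ is denoted by $J^*$. It need not be attained.

Put $B=\max(1,\sup|F(\cdot,0,\cdot)|)$. Every control has a unique state $y_u$, and $|y_u|\le B\varrho$ by the maximum principle. Hence

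$$y_u(x)\in I(x):=\{s:|s|\le Bc_\Omega d(x)^\gamma\}\subset I:=[-S,S],\qquad S=Bc_\Omega\max d^\gamma .$$

**Proposition 2.1.** *For every control, $J(u)=\int_\Omega j(x,y_u,u)\,dx$, where*

$$j(x,s,u)=\ell(x,s,u)+\beta\Big(\frac12\,sF(x,s,u)+s\,\Delta y^d(x)+\frac{\|\nabla y^d\|^2}{2|\Omega|}\Big). \tag{2.4}$$

*Proof.* Expand the square in (2.2). Then use $\|\nabla y\|^2=\int yF$ and $-\int\nabla y\cdot\nabla y^d=\int y\,\Delta y^d$. □

We define the Hamiltonian by

$$H(x,s,z)=\max_{u\in U}\{zF(x,s,u)-j(x,s,u)\}.$$

It is always convex in $z$. Our structural hypothesis is the following.

**(C)** *For all $x\in\overline\Omega$ and $z\in\mathbb R$, the function $s\mapsto H(x,s,z)$ is convex on $I$.*

For smooth $H$, this says that the optimality system $-\Delta y=H_z$, $-\Delta z=H_s$ is cooperative.

**Proposition 2.2.** *Condition (C) holds if $F=b(x,u)-c(x,u)s$ with $c\ge0$ and $\ell$ is concave in $s$. In particular, it holds for these equations and the cost (1.1).*

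*Proof.* By (2.4), $j$ is concave in $s$. Thus $H$ is a maximum of convex functions of $s$. □

With $\beta=0$, this class includes the optimization of bounded potentials for a linear cost with sign-changing data (cf. [9]).

*Remark 2.1.* These problems are in general nonconvex. Take $U=[0,1]$, the equation $-\Delta y+k(1-u)y=u$, and $\beta=1$, $y^d=\varrho$, $\ell=\alpha u$, where $2/k<\alpha<\|\nabla\varrho\|^2/(2|\Omega|)$. If $u\le\frac12$, then $\int y_u\le\frac2k\int u$, so that $J(u)-J(0)\ge(\alpha-\frac2k)\int u$. Thus $u=0$ is a strict local minimizer in $L_\infty$. However, $J(1)=\alpha|\Omega|<J(0)$.

A *relaxed control* is a measurable family $\nu=(\nu_x)$ of probability measures on $U$. We write $F(x,s,\nu)$ and $j(x,s,\nu)$ for the averages with respect to $\nu_x$. They define a state $y_\nu$ and a cost $J(\nu)=\int j(x,y_\nu,\nu)$. We have

$$J(\nu)\ge J^*. \tag{2.5}$$

Indeed, $\nu$ is a weak-$*$ limit of ordinary controls $u_i$ [30]. A subsequence of their states converges weakly in $H_0^1$ and strongly in $L_2$. Since $F$ and $j$ are Lipschitz in $s$, the limit is $y_\nu$, and the costs converge to $J(\nu)$.

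Let $M\ge1$ bound $S$, the norms of the points of $U$, and the absolute values and Lipschitz constants of $F,\ell,j$ on $\overline\Omega\times I\times U$. The letter $C$ denotes quantities bounded by $cM^q$, where $c$ and $q$ depend only on $\Omega$.

## 3. Two-sided estimates for the optimal cost

### 3.1. Upper estimates

The majorant is obtained as in [15].

**Proposition 3.1.** *Let $u$ be a control, let $y\in H_0^1(\Omega)$ take values in $I$, and let $\tau\in H(\Omega,\operatorname{div})$. Put $\mathfrak m=\|\tau-\nabla y\|+C_\Omega\|\operatorname{div}\tau+F(\cdot,y,u)\|$. Then*

$$J(u)\le J^\oplus(y,u;\tau):=\frac\beta2\big(\|\nabla(y-y^d)\|+\mathfrak m\big)^2+\int_\Omega\ell(x,y,u)\,dx+MC_\Omega|\Omega|^{1/2}\mathfrak m .$$

*Equality holds for $y=y_u$ and $\tau=\nabla y_u$.*

*Proof.* Let $e=y_u-y$. Monotonicity of $F$ gives

$$\|\nabla e\|^2\le\int_\Omega\big((F(x,y,u)+\operatorname{div}\tau)e+(\tau-\nabla y)\cdot\nabla e\big)\,dx\le\mathfrak m\|\nabla e\| .$$

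Insert $\|\nabla e\|\le\mathfrak m$ into (2.2). □

### 3.2. Lower estimates

Let $\zeta$, $\Phi$, $\omega$ be functions of $(x,s)\in\overline\Omega\times I$. Here $\zeta$ is scalar and $C^1$, $\Phi$ is $\mathbb R^n$-valued and $C^1$, and $\omega$ is scalar and continuous. We call the triple $\mathbf t=(\zeta,\Phi,\omega)$ *admissible* if $\zeta(x,0)=0$ and $\Phi(x,0)=0$ on $\Gamma$, and

$$\partial_s\zeta\,|p|^2+(\nabla_x\zeta+\partial_s\Phi)\cdot p+\omega\ge0\qquad\text{for all }p\in\mathbb R^n. \tag{3.1}$$

The admissible triples form a convex cone. On this cone we define the concave functional

$$J^\ominus(\mathbf t):=\int_\Omega\min_{s\in I(x)}\big\{\operatorname{div}_x\Phi(x,s)-\omega(x,s)-H(x,s,\zeta(x,s))\big\}\,dx. \tag{3.2}$$

**Proposition 3.2.** *Every admissible triple satisfies $J^\ominus(\mathbf t)\le J^*$.*

*Proof.* Let $y=y_u$. Test (2.3) with $\zeta(x,y(x))\in H_0^1(\Omega)$, and use $\int\operatorname{div}[\Phi(x,y(x))]\,dx=0$. This gives

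$$\int_\Omega(\zeta F+\omega-\operatorname{div}_x\Phi)\,dx=\int_\Omega\big(\partial_s\zeta|\nabla y|^2+(\nabla_x\zeta+\partial_s\Phi)\cdot\nabla y+\omega\big)\,dx\ge0. \tag{3.3}$$

Subtract (3.3) from $J(u)=\int j$, and note that $j-\zeta F\ge-H(x,y,\zeta)$. □

*Remark 3.1.* For the problem of [15], where $U=\mathbb R$, take

$$\zeta=y^d-\eta+\frac s2,\qquad\Phi=-s\nabla y^d,\qquad\omega=\frac12|\nabla\eta|^2,$$

with smooth $\eta$ and $y^d$ vanishing on $\Gamma$. Then (3.2) is the lower bound $C_\eta$ of that paper. Thus its multiplier is affine in the state. Here nonlinear multipliers are admitted.

### 3.3. Exactness of the bounds

An explicit finite family of triples will suffice. Let $N\ge2$ be an integer and $h=1/N$. Let $\kappa\ge0$ be a standard mollifier of radius $h$, and put

$$\chi(r)=\tfrac12\big(r+\sqrt{r^2+h^2}\big).$$

Take $x_0\in\Omega$ with $d(x_0)\ge h$, $|t|\le S+1$, and $\xi\in\mathbb R^n$ with $|\xi|\le h^{-4}$. Evaluating $\kappa$ at $x-x_0$ and $\chi$ at $s-t$, we set

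$$\zeta=\kappa\chi',\qquad\Phi=-\chi\nabla\kappa-2\kappa\chi'\xi,\qquad\omega=|\xi|^2\kappa\chi'', \tag{3.4}$$

or

$$\zeta=\pm\kappa,\qquad\Phi=\mp s\nabla\kappa,\qquad\omega=0. \tag{3.5}$$

These triples are admissible, since the left-hand side of (3.1) equals $\kappa\chi''|p-\xi|^2$ and $0$, respectively.

Choose $h^{n+11}$-nets in the two parameter sets, and denote the resulting triples by $\mathbf t_\alpha$. Their number is at most $Ch^{-q}$, with $q$ depending only on $n$. Define

$$J_h^\ominus=\max\Big\{J^\ominus\Big(\sum_\alpha\lambda_\alpha\mathbf t_\alpha\Big):\lambda_\alpha\ge0,\ \sum_\alpha\lambda_\alpha\le h^{-1}\Big\}. \tag{3.6}$$

**Theorem 3.3.** *Let Problem P satisfy the standing assumptions of Section 2 and condition (C). Then*

$$J^*-Ch^{\gamma/3}\le J_h^\ominus\le J^* .$$

*In particular, $J^*$ is the supremum of $J^\ominus$ over all admissible triples.*

Together with Proposition 3.1, this gives an exact a posteriori estimate.

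**Corollary 3.4.** *Under the same assumptions, every control $u$ satisfies*

$$0\le J(u)-J^*\le J^\oplus(y,u;\tau)-J^\ominus(\mathbf t).$$

*The infimum of the right-hand side over $y$, $\tau$, and $\mathbf t$ equals $J(u)-J^*$.*

Theorem 3.3 is proved in the next two sections.

## 4. Ordered families of states

Condition (C) is assumed throughout Sections 4–6.

### 4.1. An exact penalty

We first extend the problem beyond $I$. Let $T$ be the projection of $\mathbb R$ onto $I$. Add a control component $\sigma\in[0,1]$, and replace $F$ and $j$ by

$$F(x,Ts,u)-\sigma M(s-Ts),\qquad j(x,Ts,u)-M|s-Ts| .$$

Nothing changes for $s\in I$, so states and costs are unaffected. We keep the symbols $F,j,H$ and identify $u$ with $(u,0)$.

Now $F$ and $j$ are $M$-Lipschitz in $s\in\mathbb R$ and bounded by $M(1+|s|)$, and $F$ is nonincreasing in $s$. On $I$, the slopes of $H(x,\cdot,z)$ lie between $-M(1+z_+)$ and $M(1+z_-)$. To the left and right of $I$, the new Hamiltonian is affine with precisely these two slopes. It is therefore convex in $s$ on $\mathbb R$.

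Put $\Lambda=3M\max\varrho$. The minimax theorem gives

$$L(x,s,w):=\max_{|z|\le\Lambda}\{zw-H(x,s,z)\}=\min_\nu\{j(x,s,\nu)+\Lambda|w-F(x,s,\nu)|\}, \tag{4.1}$$

where $\nu$ runs over the probability measures on the control set. Let $G=(-\Delta)^{-1}$ be the Dirichlet Green operator, extended to $L_1(\Omega)$. For later use we also put

$$J^*(t)=\inf_u\Big\{J(u)+t\int_\Omega y_u\,dx\Big\}.$$

**Lemma 4.1.** *Let $w\in L_1(\Omega)$, $y=Gw$, and $|t|\le1$. Every relaxed control satisfies*

$$J(\nu)+t\int_\Omega y_\nu\,dx\le\int_\Omega\big(j(x,y,\nu)+\Lambda|w-F(x,y,\nu)|+ty\big)\,dx .$$

*Consequently, $\int_\Omega(L(x,y,w)+ty)\,dx\ge J^*(t)$.*

*Proof.* Let $e=w-F(x,y,\nu)$. Then $y-y_\nu=G(e-c(y-y_\nu))$ for a function $c$ with $0\le c\le M$. Let $\varphi\in H_0^1(\Omega)$ solve $(-\Delta+c)\varphi=\operatorname{sgn}(y-y_\nu)$. We have $|\varphi|\le\varrho$, and the symmetry of $G$ gives

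$$\|y-y_\nu\|_{L_1}=\int_\Omega\varphi e\,dx\le\max\varrho\ \|e\|_{L_1}.$$

The first assertion follows because $(M+1)\max\varrho\le\Lambda$. For the second, choose a measurable minimizer in (4.1) and apply (2.5) to $j+ts$. □

### 4.2. A pointwise rearrangement

Fix $0<\delta\le1$, put $K=M(2+\Lambda)/\delta$, and define

$$\mathcal H(s,z)=Ksz+\frac1{2\delta}\int_{-\delta}^{\delta}H(x,s,z+t)\,dt,\qquad\mathcal L(s,r)=\max_{|z|\le\Lambda}\{zr-\mathcal H(s,z)\}.$$

The dependence on $x$ is suppressed. The function $\mathcal H$ is convex in each variable. Moreover,

$$\partial_z\mathcal H=Ks+\frac{H(x,s,z+\delta)-H(x,s,z-\delta)}{2\delta}$$

is nondecreasing in $s$ for $|z|\le\Lambda$, because $H$ is $M(1+|z|)$-Lipschitz in $s$. Hence, on $\mathbb R\times[-\Lambda,\Lambda]$, the right derivative with respect to $s$ satisfies

$$\partial_s^+\mathcal H\text{ is nondecreasing in }s\text{ and in }z,\qquad|\partial_s^+\mathcal H|\le K(1+\Lambda). \tag{4.2}$$

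Since $H$ is convex and $M(1+|s|)$-Lipschitz in $z$,

$$0\le L(x,s,r-Ks)-\mathcal L(s,r)\le\delta M(1+|s|). \tag{4.3}$$

Monotonicity of $F$ and $K\ge M$ imply $|Ks+F|\le K|s|+M$. Taking $z=\theta\operatorname{sgn}r$ in the definition of $\mathcal L$, we therefore get

$$\mathcal L(s,r)\ge\theta\,(|r|-K|s|-M)-2M(1+|s|)\qquad\text{for }0\le\theta\le\Lambda. \tag{4.4}$$

For $a\in\mathbb R^N$ write $\langle a\rangle=\frac1N\sum_ka_k$. Scalar functions and operators act on vectors componentwise. We call $a$ *ordered* if $a_1\ge\dots\ge a_N$. We write $a\preceq_\vartheta a'$ if

$$\frac1N\sum_{i\le k}(a_i-a_i')\le\vartheta\quad\text{for all }k,\qquad|\langle a-a'\rangle|\le\vartheta .$$

The subscript is omitted if $\vartheta=0$. No sorting is implied in this notation.

The next lemma is an approximate form of the Fan–Lorentz inequality [12].

**Lemma 4.2.** *Let $a\preceq_\vartheta a'$. Let the convex functions $g_k$ have subgradients $b_k$ at $a_k$ with $\bar b\ge b_1\ge\dots\ge b_N\ge-\bar b$. Then*

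$$\frac1N\sum_kg_k(a_k)\le\frac1N\sum_kg_k(a_k')+3\bar b\vartheta .$$

*Proof.* Put $D_k=\frac1N\sum_{i\le k}(a_i-a_i')$. The difference of the two means is at most

$$\frac1N\sum_kb_k(a_k-a_k')=\sum_{k<N}(b_k-b_{k+1})D_k+b_ND_N\le3\bar b\vartheta.\qquad\square$$

**Lemma 4.3.** *Let $Y,Y'\in\mathbb R^N$ be ordered, let $Y\preceq_\vartheta Y'$, and let $r\in\mathbb R^N$. There is an ordered $r'\succeq r$ such that*

$$\langle\mathcal L(Y',r')\rangle\le\langle\mathcal L(Y,r)\rangle+3K(1+\Lambda)\vartheta .$$

*It can be chosen as a measurable function of $(x,Y',r)$.*

*Proof.* Define

$$\Theta(Y,r)=\max\big\{\langle Zr-\mathcal H(Y,Z)\rangle:Z\in[-\Lambda,\Lambda]^N\text{ ordered}\big\}.$$

For ordered $Z$, property (4.2) allows us to apply Lemma 4.2 to $g_k=\mathcal H(\cdot,Z_k)$. Therefore

$$\Theta(Y',r)\le\Theta(Y,r)+3K(1+\Lambda)\vartheta\le\langle\mathcal L(Y,r)\rangle+3K(1+\Lambda)\vartheta .$$

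The maximization that defines $\Theta$ is concave and satisfies Slater's condition. Dualizing the constraints $Z_k\ge Z_{k+1}$ gives

$$\Theta(Y',r)=\min_{\substack{a_1,\dots,a_{N-1}\ge0\\a_0=a_N=0}}\frac1N\sum_k\mathcal L(Y_k',r_k+a_k-a_{k-1})=\min_{r'\succeq r}\langle\mathcal L(Y',r')\rangle .$$

The minimum is attained, and since $\mathcal L$ is continuous, a minimizer can be selected measurably.

It remains to sort $r'$. Sorting does not decrease any partial sum. It does not increase the cost either, provided that

$$\mathcal L(s_1,r_1)+\mathcal L(s_2,r_2)\le\mathcal L(s_1,r_2)+\mathcal L(s_2,r_1)\qquad(s_1\ge s_2,\ r_1\ge r_2).$$

To check this, let $z_1,z_2$ be maximizers for the two terms on the left. If $z_1\le z_2$, use $z_1,z_2$ for the two terms on the right; then $z_1r_2+z_2r_1\ge z_1r_1+z_2r_2$. If $z_1>z_2$, use $z_2,z_1$ instead. In this case (4.2) gives

$$\mathcal H(s_1,z_2)+\mathcal H(s_2,z_1)\le\mathcal H(s_1,z_1)+\mathcal H(s_2,z_2).\qquad\square$$

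### 4.3. Recovery of the state equation

Let $R=(K-\Delta)^{-1}$, with Dirichlet conditions. This operator is linear, positive, symmetric, and bounded on $L_1(\Omega)$. Thus it preserves ordered families and the relation $\preceq$, both understood almost everywhere.

**Proposition 4.4.** *Let $Y^0,w\in L_1(\Omega)^N$. Assume that $Y^0$ is ordered and that $Y^0\preceq_\vartheta R(w+KY^0)$. Put*

$$E=\int_\Omega\langle L(x,Y^0,w)\rangle\,dx+3K(1+\Lambda)|\Omega|\vartheta .$$

*Then there is an ordered $r\succeq w+KY^0$ in $L_1(\Omega)^N$ such that $Y=Rr$ satisfies*

$$\int_\Omega\langle L(x,Y,-\Delta Y)\rangle\,dx\le(1+\delta)E+C\delta .$$

*Proof.* First apply Lemma 4.3 with both ordered vectors equal to $Y^0$ and zero error. This gives an ordered $r^0\succeq w+KY^0$ with

$$\langle\mathcal L(Y^0,r^0)\rangle\le\langle\mathcal L(Y^0,w+KY^0)\rangle\le\langle L(x,Y^0,w)\rangle .$$

Given $(Y^i,r^i)$, put $Y^{i+1}=Rr^i$, and obtain $r^{i+1}\succeq r^i$ by applying Lemma 4.3 to $Y^i,Y^{i+1},r^i$. This is legitimate because

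$$Y^0\preceq_\vartheta Y^1,\qquad Y^i=Rr^{i-1}\preceq Rr^i=Y^{i+1}\quad(i\ge1).$$

Only the first step incurs an error. By (4.4) with $\theta=\Lambda$, every $r^i$ is integrable, and we have

$$\int_\Omega\langle\mathcal L(Y^i,r^i)\rangle\,dx\le E\qquad\text{for all }i. \tag{4.5}$$

Next we bound the iterates. Note that $R(K\varrho+1)=\varrho$. For $i\ge1$, Lemma 4.2 with $g_k=|\cdot|$ therefore yields

$$\int_\Omega\varrho\langle|r^i|\rangle\,dx\ge\int_\Omega(K\varrho+1)\langle|Y^{i+1}|\rangle\,dx\ge\int_\Omega(K\varrho+1)\langle|Y^i|\rangle\,dx .$$

Use (4.4) with $\theta=3M\varrho(x)$ in (4.5). The terms containing $K$ cancel, and

$$M\int_\Omega\langle|Y^i|\rangle\,dx\le E+M(\Lambda+2)|\Omega|. \tag{4.6}$$

Taking $\theta=\Lambda$ now shows that $(r^i)$ is bounded in $L_1$.

Each partial sum of $r^i$ is nondecreasing in $i$. By monotone convergence, $r^i\to r$ in $L_1$, and hence $Y^i\to Y=Rr$ in $L_1$. Since $\mathcal L$ is Lipschitz in $(s,r)$, both (4.5) and (4.6) pass to the limit. Finally, $-\Delta Y=r-KY$, so (4.3) gives the assertion. □

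## 5. Proof of exactness

We use Section 4 with $N=1/h$ and $\delta=h^{\gamma/3}$, so that $1\le K\le Ch^{-\gamma/3}$. We may assume $h\le1/C$ for any required $C$. Otherwise Theorem 3.3 follows from $-M|\Omega|\le J_h^\ominus\le J^*\le M|\Omega|$.

### 5.1. The dual problem

Let $\mathcal M$ be the set of nonnegative measures on the compact set $\{(x,s,u):x\in\overline\Omega,\ s\in I(x),\ u\in U\}$ whose $x$-marginal is Lebesgue measure. This set is convex and weak-$*$ compact.

For a triple $\mathbf t$, put $Q=\zeta F+\omega-\operatorname{div}_x\Phi$. By measurable selection, $J^\ominus(\mathbf t)=\min_{\mu\in\mathcal M}\int(j-Q)\,d\mu$. The minimax theorem applied to (3.6) gives

$$J_h^\ominus=\min_{\mu\in\mathcal M}\mathcal G(\mu),\qquad\mathcal G(\mu)=\int j\,d\mu+\frac1h\max_\alpha\Big(\int Q_\alpha\,d\mu\Big)_- . \tag{5.1}$$

Fix any $\mu\in\mathcal M$ with

$$\mathcal G(\mu)\le J_h^\ominus+Ch. \tag{5.2}$$

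Then $\int Q_\alpha\,d\mu\ge-Ch$ for all $\alpha$. The functions $Q$ that belong to (3.4) and (3.5) are Lipschitz, with constant $Ch^{-n-10}$, in their arguments and in their parameters. By the choice of the nets,

$$\int Q\,d\mu\ge-Ch\qquad\text{for all triples (3.4) and (3.5).} \tag{5.3}$$

### 5.2. Decomposition into layers

The function $\chi''$ is a positive even probability density, and

$$\int|r|\chi''(r)\,dr=h,\qquad\chi(s)=\int(s+r)_+\chi''(r)\,dr .$$

For $x\in\Omega_h:=\{x\in\Omega:d(x)>h\}$, consider the probability measure

$$\mathbb P_x=\kappa(x'-x)\,d\mu(x',s,u)\otimes\chi''(r)\,dr ,$$

with expectation $\mathbb E_x$. Under an expectation, $F$ and $j$ are evaluated at $(x',s,u)$.

The random variable $X=s+r$ has a positive density. Define $t_k(x)$ by $\mathbb P_x(X>t_k)=k/N$, with $t_0=\infty$ and $t_N=-\infty$. Put

$$A_k=\{t_k<X\le t_{k-1}\},\qquad Y_k^0(x)=\mathbb E_x[X\mid A_k],\qquad w_k(x)=\mathbb E_x[F\mid A_k].$$

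Set $Y^0=w=0$ outside $\Omega_h$. The family $Y^0$ is ordered.

**Lemma 5.1.** *These functions satisfy*

$$\sum_k\mathbb E_x\big[|s-Y_k^0|\,1_{A_k}\big]\le Ch\qquad\text{in }\Omega_h, \tag{5.4}$$

$$\int_\Omega\langle L(x,Y^0,w)\rangle\,dx\le\int j\,d\mu+Ch, \tag{5.5}$$

$$Y^0\preceq_\vartheta R(w+KY^0)\qquad\text{with}\quad K\vartheta\le Ch^{\gamma/3}. \tag{5.6}$$

*Proof.* We have $|X-TX|\le|r|$, and the oscillations of $TX$ on the sets $A_k$ add up to at most $2S$. Hence

$$\sum_k\mathbb E_x\big[|X-Y_k^0|1_{A_k}\big]\le2h+2S/N .$$

Since $\mathbb E_x|X-s|=h$, this proves (5.4).

In (4.1), take for $\nu$ the conditional law of $u$ on $A_k$. The Lipschitz bounds, $|x'-x|\le h$, and (5.4) give $\langle L(x,Y^0,w)\rangle\le\mathbb E_xj+Ch$ in $\Omega_h$. Elsewhere, $L(x,0,0)\le C$. Integration proves (5.5), because $|\Omega\setminus\Omega_{2h}|\le Ch$.

For (5.6), introduce

$$P(x,t)=\mathbb E_x(X-t)_+=\int\kappa(x'-x)\chi(s-t)\,d\mu .$$

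This function is smooth, $\partial_t^2P>0$, and $\partial_tP(x,t_k)=-k/N$. Thus $t_k$ is smooth for $0<k<N$, and

$$\nabla t_k=-\frac{\nabla_x\partial_tP}{\partial_t^2P}. \tag{5.7}$$

Since $\mathbb P_x(r>1)\le h/2<1/N$, we have $|t_k|\le S+1$. In this range, $\partial_t^2P\ge h^2/C$ and $|\nabla_x\partial_tP|\le C/h$. Therefore $|\nabla t_k|\le Ch^{-3}\le h^{-4}$.

For the triple (3.4) centred at $x$, inequality (5.3) reads

$$\mathbb E_x[F1_{X>t}]+\Delta_xP+2\xi\cdot\nabla_x\partial_tP+|\xi|^2\partial_t^2P\ge-Ch. \tag{5.8}$$

Consider the partial sums

$$V_k=\frac1N\sum_{i\le k}Y_i^0,\qquad W_k=\frac1N\sum_{i\le k}w_i .$$

For $k<N$ we have $V_k=P(x,t_k)+\frac kNt_k$ and $W_k=\mathbb E_x[F1_{X>t_k}]$. Differentiation gives

$$\nabla V_k=\nabla_xP(x,t_k),\qquad\Delta V_k=\Delta_xP+\nabla t_k\cdot\nabla_x\partial_tP .$$

Take $t=t_k(x)$ and $\xi=\nabla t_k(x)$ in (5.8). By (5.7),

$$-\Delta V_k\le W_k+Ch\qquad\text{in }\Omega_h. \tag{5.9}$$

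For $k=N$ we have $V_N=\mathbb E_xs$, and the triples (3.5) give $|\Delta V_N+W_N|\le Ch$.

Let $\widetilde V_k=R(W_k+KV_k)$. Since $|W_k+KV_k|\le CK$, estimate (2.1) gives $|\widetilde V_k|\le CKh^\gamma$ outside $\Omega_h$. The restriction $s\in I(x')$ shows that the limits of $|V_k|$ on $\partial\Omega_h$ are at most $Ch^\gamma$. By (5.9), $(K-\Delta)(V_k-\widetilde V_k)\le Ch$ in $\Omega_h$. The maximum principle now yields

$$V_k-\widetilde V_k\le\vartheta:=C(Kh^\gamma+h/K)\qquad\text{in }\Omega .$$

For $k=N$, the same argument bounds the absolute value. Finally, $K\vartheta=C(K^2h^\gamma+h)\le Ch^{\gamma/3}$. □

*Proof of Theorem 3.3.* Apply Proposition 4.4 to the functions of Lemma 5.1. We obtain an ordered family $Y=Rr$, with $r\succeq w+KY^0$, such that

$$\frac1N\sum_k\int_\Omega L(x,Y_k,-\Delta Y_k)\,dx\le\int j\,d\mu+Ch^{\gamma/3}\le J_h^\ominus+Ch^{\gamma/3}. \tag{5.10}$$

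By Lemma 4.1, each integral on the left is at least $J^*$. The opposite bound is Proposition 3.2. □

## 6. Computation of global solutions

Fix $m$ and a polyhedral Lipschitz domain with rational vertices. We call the data *effectively given* if $B$ and $M$ are known, $F$ and $j$ can be evaluated with accuracy $\eta$, and an $\eta$-net of $U$ can be listed, in time polynomial in $M/\eta$.

**Theorem 6.1.** *Let Problem P on this domain have effectively given data and satisfy (C). For $0<\varepsilon<1$, a deterministic algorithm computes the following in time polynomial in $M/\varepsilon$:*

*(a) the value $J^*$ up to $\varepsilon$, and an admissible triple with $J^\ominus(\mathbf t)\ge J^*-\varepsilon$;*

*(b) a relaxed control with $J(\nu)\le J^*+\varepsilon$.*

*If $U$ is convex, $F$ is affine in $u$, and $\ell$ is convex in $u$, then the barycentre of $\nu$ is an ordinary $\varepsilon$-optimal control.*

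*Proof.* (a) Cover $\Omega$ by a grid of cubes of side $\eta$. On each cube $D\subset\Omega$, allow only measures that are independent of $x$ and carried by a fixed $\eta$-net of $\big(\bigcap_{x\in D}I(x)\big)\times U$. On the remaining boundary strip, fix $s=0$ and one value of $u$.

For all $\lambda$ in (3.6), the function $j-\sum\lambda_\alpha Q_\alpha$ is bounded and Lipschitz with constant $Ch^{-n-11}$. The endpoints of $I(x)$ are $\gamma$-Hölder continuous. Hence the restriction changes $\min_\mu\int(j-\sum\lambda_\alpha Q_\alpha)\,d\mu$ by at most $Ch^{-n-11}\eta^\gamma$. This is at most $Ch$ if $\eta\le h^{(n+12)/\gamma}$.

With this restriction, (5.1) is a linear program of size polynomial in $M/h$, with dual variables $\lambda$. Quadrature and rounding to polynomial accuracy contribute another error of at most $Ch$. The program can be solved in polynomial time [28]. It yields a measure satisfying (5.2) and a triple with $J^\ominus(\mathbf t)\ge J_h^\ominus-Ch$. Theorem 3.3 proves (a).

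(b) We show that, after a small perturbation of the cost, this measure is concentrated near one graph. Put $e=h^{\gamma/9}$ and $\tau_i=ie^2$ for $0\le i\le\lfloor1/e\rfloor+1$. The integrands $j+\tau_is$ again satisfy (C), with $M$ replaced by $2M$.

The function $J^*(t)$ is concave and $S|\Omega|$-Lipschitz. Thus the quotients

$$q_i=\frac{J^*(\tau_i)-J^*(\tau_{i-1})}{e^2}$$

are nonincreasing and bounded. Part (a) computes them up to $Ce$. We can therefore find an index $i$ with $q_i-q_{i+1}\le Ce$.

For the rest of the proof, use the integrand $j+\tau_is$ and the measure $\mu$ computed for it. Let $Y$ be the family in (5.10), and put

$$\epsilon_k=\int_\Omega L(x,Y_k,-\Delta Y_k)\,dx-J^*(\tau_i)\ge0 .$$

Then $\langle\epsilon\rangle\le Ce^3$. Lemma 4.1, with the increments $\pm e^2$, gives

$$q_{i+1}-\epsilon_k/e^2\le\int_\Omega Y_k\,dx\le q_i+\epsilon_k/e^2 .$$

Because $Y$ is ordered, $\|Y_k-Y_l\|_{L_1}=|\int(Y_k-Y_l)|$. It follows that $\bar y=\langle Y\rangle$ satisfies $\int\langle|Y-\bar y|\rangle\le Ce$. Since $Y^0\preceq_\vartheta Y$, Lemma 4.2 transfers this bound to $Y^0$. Then (5.4) gives

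$$\int_{\Omega_h}\mathbb E_x|s-\bar y(x)|\,dx\le Ce. \tag{6.1}$$

Moreover, $\langle r\rangle=\langle w+KY^0\rangle$, so that

$$|-\Delta\bar y-\langle w\rangle|=K|\langle Y^0\rangle-\bar y|\le K\vartheta\le Ce^3. \tag{6.2}$$

For $x\in\Omega_h$, let $\nu_x$ be the law of $u$ under $\mathbb P_x$. Choose $\nu$ arbitrarily on the boundary strip. This control is given explicitly by $\mu$; the family $Y$ is needed only in the analysis. By (6.1) and (6.2),

$$\int_\Omega\big(j(x,\bar y,\nu)+\Lambda|-\Delta\bar y-F(x,\bar y,\nu)|\big)\,dx\le\int j\,d\mu+Ce\le J^*(\tau_i)+Ce .$$

Lemma 4.1 shows that $\nu$ is $Ce$-optimal for the perturbed problem. Since $\tau_i\le e$, the same holds for the original one. Choose $h$ so that $Ce\le\varepsilon$.

Under the additional hypotheses, passing to the barycentre leaves the state unchanged and does not increase (2.2). □

The exponents obtained here are large. Theorem 6.1 is a complexity result, and we do not propose its linear program as a practical method. Proposition 3.2 remains valid for triples from any other ansatz space.

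## 7. Control of the obstacle problem

**Problem O.** Let $U=[u_a,u_b]$, $a\ge0$, and $y^d\in H_0^1(\Omega)$. Let $f$, $u^d$, $\Delta y^d$, and $\psi$ be Lipschitz, with $\Delta\psi\in L_\infty(\Omega)$ and $\psi\le0$ on $\Gamma$. Minimize (1.1) over measurable $u:\Omega\to U$, where $y\in H_0^1(\Omega)$ satisfies

$$y\ge\psi,\qquad\lambda:=-\Delta y-f-u\ge0,\qquad\lambda\,(y-\psi)=0 .$$

The optimal value is denoted by $J_O^*$. We assume one of the following conditions:

**(O1)** $-\Delta(y^d-\psi)\ge0$;

**(O2)** $u^d(x)\in U$ and $-\Delta y^d\ge f+u^d$.

Neither condition makes the problem convex. Take $\psi=u^d=0$, $f=-1$, $U=[-2,2]$, $a>0$, and $y^d=b\varrho$ with $b>0$. Both conditions hold. All controls $u\le1$ have the state $0$, so $u=0$ is a strict local minimizer in $L_\infty$. For large $b$, however, the control $u=2$ has a smaller cost.

We penalize the constraint and let the controller choose part of the penalty. For $k\ge1$ and $\sigma\in[0,1]$, put

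$$\pi_\sigma(v)=\frac k2\,\sigma v_-^2\quad\text{under (O1)},\qquad\pi_\sigma(v)=\frac k2\,(v_-^2+\sigma v_+^2)\quad\text{under (O2)}.$$

**Problem O$_k$** is Problem P with $\beta=1$, controls $(u,\sigma)\in U\times[0,1]$, and

$$F=f+u-\pi_\sigma'(s-\psi),\qquad\ell=\frac a2(u-u^d)^2+\pi_\sigma(s-\psi).$$

We write $J^\ominus_{(k)}$ for its minorant. Finally, we set

$$\lambda_0=\|(\Delta\psi+f+u_a)_-\|,\qquad C_0=\lambda_0\Big(\lambda_0+\|\nabla y^d\|+2\|\nabla\psi_+\|+C_\Omega\sup_u\|f+u\|\Big).$$

**Theorem 7.1.** *Let Problem O satisfy (O1) or (O2). Then*

$$J_O^*=\sup\big\{J^\ominus_{(k)}(\mathbf t)-C_0k^{-1/2}:k\ge1,\ \mathbf t\text{ admissible}\big\}.$$

*On a fixed polyhedral domain, for effectively given data, $J_O^*$ can be computed up to $\varepsilon$ in time polynomial in $1/\varepsilon$ and the bounds on the data.*

No strict complementarity, second order condition, or regularity of the free boundary is assumed.

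*Proof.* *Step 1: Problem O$_k$ satisfies (C).* Put $v=s-\psi$ and $\tilde z=z-\psi/2$. Since $2\pi_\sigma=v\pi_\sigma'$, the terms of $zF-j$ that involve $\sigma$ add up to $-\tilde z\,\pi_\sigma'(v)$. Their maximum over $\sigma$ is

$$k\,\tilde z_+v_-\quad\text{under (O1)},\qquad k\,(\tilde z_+v_+-\tilde zv)\quad\text{under (O2)}.$$

Both expressions are convex in $s$. The remaining terms are affine in $s$ for each $u$. The constant $M$ of this problem is polynomial in $k$ and the bounds on the data.

*Step 2: the usual penalty.* Let $\pi(v)=\frac k2v_-^2$. This corresponds to $\sigma=1$ under (O1) and to $\sigma=0$ under (O2). For a fixed $u$, let $y_k$ be the penalized state and $y$ the state of Problem O. The Lewy–Stampacchia inequality $0\le\lambda\le(\Delta\psi+f+u)_-$ [27] gives $\|\lambda\|\le\lambda_0$. Testing the difference of the equations with $y_k-y$, we obtain

$$\|\nabla(y_k-y)\|^2+k\|(y_k-\psi)_-\|^2\le\int_\Omega\lambda\,(y_k-\psi)_-\,dx .$$

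Hence $\|\nabla(y_k-y)\|^2+\int\pi(y_k-\psi)\le\lambda_0^2/(2k)$. Testing the variational inequality with $\psi_+$ gives $\|\nabla y\|\le2\|\nabla\psi_+\|+C_\Omega\|f+u\|$. Thus the two costs differ by at most $C_0k^{-1/2}$, uniformly in $u$.

It remains to show that the freedom to choose $\sigma$ does not lower the optimal value.

*Step 3: the case (O1).* Fix $u$. The state $y_\sigma$ minimizes

$$\mathcal E_\sigma(y)=\frac12\|\nabla y\|^2+\int_\Omega\big(\pi_\sigma(y-\psi)-(f+u)y\big)\,dx .$$

The function $g=y^d-\psi$ is nonnegative and superharmonic, so $\mathcal E_\sigma(y^d)$ does not depend on $\sigma$. Put $\lambda_\sigma=-\pi_\sigma'(y_\sigma-\psi)\ge0$. Testing the state equation with $y^d-y_\sigma$ gives

$$\frac12\|\nabla(y_\sigma-y^d)\|^2+\int_\Omega\pi_\sigma(y_\sigma-\psi)\,dx=\mathcal E_\sigma(y^d)-\min\mathcal E_\sigma-\int_\Omega\lambda_\sigma g\,dx. \tag{7.1}$$

We have $\min\mathcal E_\sigma\le\min\mathcal E_1$, and $y_\sigma\le y_1$ by comparison. The functions $g_i=\min(g,i\varrho)\in H_0^1(\Omega)$ are superharmonic and increase to $g$. Moreover,

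$$\int_\Omega(\lambda_1-\lambda_\sigma)g_i\,dx=\int_\Omega\nabla(y_1-y_\sigma)\cdot\nabla g_i\,dx\ge0 .$$

Letting $i\to\infty$, we see that (7.1) is smallest for $\sigma=1$.

*Step 4: the case (O2).* Let $y$ be the state of $(u,\sigma)$. Then $-\Delta y+\pi'(y-\psi)\le f+u$. Let $\hat y$ minimize

$$\mathcal E(v)=\frac12\|\nabla v\|^2+\int_\Omega\big(\pi(v-\psi)-(f+u^d)v\big)\,dx$$

over $v\in H_0^1(\Omega)$ with $v\ge y$. By the Lewy–Stampacchia inequality, $\Delta\hat y\in L_2(\Omega)$. The function

$$\hat u=-\Delta\hat y+\pi'(\hat y-\psi)-f$$

satisfies $\hat u\ge u^d$, with equality where $\hat y>y$. Almost everywhere on $\{\hat y=y\}$ we have $\Delta\hat y=\Delta y$, and hence $\hat u\le u$. Consequently, $\hat u$ is admissible and $|\hat u-u^d|\le|u-u^d|$.

Up to a constant,

$$\frac12\|\nabla(v-y^d)\|^2+\int_\Omega\pi(v-\psi)\,dx=\mathcal E(v)-\int_\Omega(-\Delta y^d-f-u^d)\,v\,dx .$$

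By (O2), this expression does not increase when $y$ is replaced by $\hat y$. Since $\pi\le\pi_\sigma$, the control $(\hat u,0)$ costs no more than $(u,\sigma)$.

In both cases, the values of Problems O and O$_k$ differ by at most $C_0k^{-1/2}$. Theorems 3.3 and 6.1 complete the proof. □

## 8. Sharpness of the convexity condition

Let $a>0$ and $\mu\ge0$, and let $b\ge0$ be Lipschitz. Consider the cost

$$\frac12\|\nabla y\|^2+\frac a2\|u\|^2+\frac\mu2\|y\|^2-\int_\Omega b|y|\,dx,\qquad-\Delta y=u. \tag{8.1}$$

We use $v=u+y/(2a)$ as the control and impose $|v|\le v_{\max}$. This is Problem P with

$$F=v-\frac s{2a},\qquad j=\frac a2v^2+\frac\theta2s^2-b|s|,\qquad\theta=\mu-\frac1{4a}.$$

**Proposition 8.1.** *If $4a\mu\le1$, the minorant for (8.1) is exact for all $\Omega$, $b$, and $v_{\max}$. If $4a\mu>1$, there are an interval $\Omega$, a function $b$, and a bound $v_{\max}$ for which $\sup J^\ominus<J^*$.*

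The same threshold governs the real factorization of $a\Delta^2-\Delta+\mu$ in the theory of the extended Fisher–Kolmogorov equation [24].

*Proof.* For $\theta\le0$, condition (C) holds. Let $\theta>0$ and $\Omega=(-l,l)$ with $l>2$. Take $b$ supported in $[-\rho,\rho]$, with $\rho<1$ and $\int b=1$.

Without the bound on $v$, the direct method gives a minimizer $(\bar y,\bar v)$ of (8.1). It also minimizes the quadratic functional obtained on replacing $|y|$ by $y\operatorname{sgn}\bar y$. Thus $z=a\bar v$ belongs to $H_0^1(\Omega)$, and

$$-\bar y''+\frac{\bar y}{2a}=\frac za,\qquad-z''+\frac z{2a}=b\operatorname{sgn}\bar y-\theta\bar y .$$

Choose $v_{\max}\ge\max|\bar v|$. Then both $\bar v$ and $-\bar v$ are optimal for the bounded problem.

A small multiple of a fixed cutoff function shows that $J^*\le-c<0$, with $c$ independent of $l$ and $\rho$. If $\bar y$ vanished on $(\rho,l)$, we would have

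$$J^*\ge\tfrac12\|\bar y'\|^2-\sqrt{2\rho}\,\|\bar y'\|\ge-\rho .$$

We exclude this by taking $\rho<c$.

On $(\rho,l)$, the function $\sqrt\theta\,\bar y+\mathrm iz/\sqrt a$ is therefore a nonzero multiple of $\sinh(\varpi(l-x))$, where $\varpi^2=\frac1{2a}+\mathrm i\sqrt{\theta/a}$. For large $l$, its argument varies by more than $2\pi$. Hence $\bar y>0>\bar v$ on some interval $D$.

Let $\hat v=0$ on $D$ and $\hat v=\bar v$ elsewhere. In (3.2), bound the minimum by taking $s=\pm\bar y$ and the control value $\pm\hat v$. Then apply (3.3) to the true states $\pm\bar y$, and average the two inequalities. This gives

$$J^\ominus(\mathbf t)\le J^*-\frac a2\int_D\bar v^2\,dx-\frac12\int_D\big(\zeta(x,\bar y)-\zeta(x,-\bar y)\big)|\bar v|\,dx .$$

By (3.1), $\partial_s\zeta\ge0$, so the last integral is nonnegative. Every admissible triple therefore leaves a gap of at least $\frac a2\int_D\bar v^2\,dx>0$. □

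Condition (C) generally fails for pure $L_2$ tracking. We make no exactness claim for such problems, for systems of equations, or for controls in the leading coefficient.
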